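# A Random Small Collusion Is All You Need: Deterministic Mechanisms with Log-Concave Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A transaction fee mechanism is side-contract-proof (SCP) if the miner cannot profit by colluding with any set of users. Gafni showed that, for deterministic anonymous mechanisms with consistent tie-breaking, a profitable collusion implies a profitable collusion with two users. That result allows the small collusion to exist only at exceptional valuations, and to be hard to find.

We prove an average-case theorem. Consider any deterministic mechanism whose users hold $N$ additive values in total, drawn independently from log-concave densities on $[0,1]$ that lie between $1/L$ and $L$. Either the mechanism is $\delta$-close to an explicit SCP mechanism (with a passive miner and unrestricted transfers), or a blind attack gains more than $\varepsilon$ with probability more than $\varepsilon=(\delta/(100NL))^{300}$. In this attack, one user redraws one bid at random and pools utility with the miner and one randomly chosen user. The bound is independent of the number of outcomes, and needs no anonymity or tie-breaking assumption.

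Neither determinism nor log-concavity can be dropped. For randomized mechanisms, every coalition size defines a different class. Under a bimodal prior, a deterministic mechanism can be $\Omega(1/n)$-far from SCP while coalitions of up to $\Omega(\sqrt n)$ of its $n$ users almost never profit with a passive miner.

## 1 Introduction

A blockchain uses a transaction fee mechanism (TFM) to decide which transactions enter a block, what their senders pay, and how much of the payment is burned. The miner who runs the mechanism can also make private deals with its users, so resistance to collusion is a central design goal [19]. Chung and Shi [6] call a mechanism $c$-SCP if the miner and at most $c$ users can never raise their joint utility by deviating. It is SCP if this holds for all $c$.

One might hope that a vulnerable mechanism is still safe, because its attacks require too many people to coordinate within one block. Gafni [8] undercuts this hope. For deterministic anonymous TFMs with consistent tie-breaking, he shows that 2-SCP equals SCP.

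Three other defenses remain. The small collusion may be *rare*, since the reduction changes the true valuations and ends with a user next to a critical bid. It may be *barely profitable*. And it may be *hard to find*: deciding whether a mechanism given by circuits is 2-SCP is coNP-complete [8]. Whether collusion is a real risk therefore depends on the following.

> **Question:** If a mechanism is far from collusion-proof, must a small collusion be frequent, noticeably profitable, and easy to find?

We show that the answer is yes, with polynomial bounds, for deterministic mechanisms and independent log-concave values whose densities are bounded above and below (Theorem 3.9). The colluders do not need to search. A single randomly redrawn bid succeeds with inverse-polynomial probability, unless the mechanism is close to a *menu mechanism*. In a menu mechanism:

- the burn depends only on the outcome;
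- the outcome maximizes declared welfare minus burn;
- each user pays their bid for what they receive, less a rebate that depends only on their own bid.

The theorem allows arbitrary feasibility constraints, asymmetric users, and multi-dimensional additive values. Thus it also addresses Gafni's open question on characterizing SCP beyond auctions. We use the passive-miner model, in which the miner neither drops nor fakes bids, and we place no sign constraints on transfers. The exponent is large, and we have not tried to improve it.

The answer becomes no if either main assumption is removed. Randomized TFMs separate $c$-SCP from $(c+1)$-SCP for every $c$, even with block size one (Proposition 5.1). With a bimodal prior, there is a deterministic, non-anonymous TFM that is $\Omega(1/n)$-far from SCP, yet admits a profitable small collusion with probability only $e^{-\Omega(\sqrt n)}$ (Proposition 5.2).

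### 1.1 Related Work

**Collusion in TFMs.** The impossibility results of [5, 6, 9] combine collusion-resistance with other incentive requirements, and [22] studies approximate versions of these requirements. Gafni and Yaish [10, Theorem 3.1] show that deterministic TFMs resisting the grand coalition maximize welfare minus a size-based burn. Gafni [8] characterizes single-item 2-SCP mechanisms. Those characterizations assume the incentive constraints at every profile, whereas we assume them only approximately and for most sampled deviations. The principle that resistance to pairs makes one agent's surplus independent of another's report appears, for truthful mechanisms, in [11, 21, 22]. Lemma 3.2 is an average-case form of it.

**Manipulation on average.** Our statement is modeled on the quantitative Gibbard–Satterthwaite theorems [7, 12, 15]. These answer worst-case hardness of manipulation by showing that random manipulations work. The bound of [15] is polynomial in the number of alternatives. A TFM can have exponentially many outcomes, so we must avoid such a dependence. Our conclusion resembles Roberts' characterization by affine maximizers [17].

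**Local and global incentive constraints.** Exact local constraints often imply global ones [1, 4, 20], but those arguments do not allow an arbitrary exceptional set. Milionis and Pires [14] test incentive compatibility in single-parameter mechanisms, a property defined by deviations in one coordinate. We must instead use one-coordinate deviations to control deviations in all coordinates at once.

Our tools include the isolation lemma [16] and its higher-order form [18], market-clearing prices for finitely many options [2], and McCann's displacement interpolation [13].

### 1.2 An Overview of Our Proof

Let $\Phi$ be declared welfare minus burn. In a menu mechanism, $\Phi$ is convex and the confirmation vector is a subgradient. We first show that if random small collusions rarely gain, this subgradient inequality approximately holds for most pairs of profiles that differ in one coordinate. We then need it for *all* pairs in a set of large measure.

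*(i) From one coordinate to short distances.* A confirmation decision is binary, so it can be recovered from the values of $\Phi$ at a very low and a very high bid. In a box of side about $h$, some decision is in doubt with probability of order $h$. Two separate decisions are in doubt with probability only of order $h^2$. Outside that event, the mechanism chooses the better of at most two options. This gives the inequality for all pairs at distance $h$, outside a set of measure of order $h^2$.

*(ii) From short to long distances.* A segment can be crossed in $1/h$ steps, so an error of order $h^2$ per step looks affordable. However, in high dimension the midpoint of two typical profiles is atypical, and almost all segments could cross the exceptional set. We therefore choose the segments through a market. Profiles that would benefit from another outcome buy it at a market-clearing price, and we transport profiles that produce the outcome to its buyers. The prices keep the transports of different outcomes apart, and log-concavity keeps each transport from concentrating. Hence few profiles can be buyers. This lets us merge two regions on which the inequality holds, with a loss that is additive over successive merges.

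## 2 Model and Preliminaries

### 2.1 Transaction Fee Mechanisms

There are $n$ bidders and $N\ge n$ coordinates. Each coordinate is owned by one bidder, and $b_{[i]}$ denotes the part of a vector $b$ owned by bidder $i$. Values and bids lie in $[0,1]^N$. All rules and sets are Borel measurable.

**Definition 2.1 (Mechanism).** A deterministic mechanism consists of a confirmation rule $a:[0,1]^N\to\{0,1\}^N$, real payments $p_i(b)$, and a real total burn $\beta(b)$. With values $v$ and bids $b$, the utilities of bidder $i$ and of the miner are
$$u_i(b;v)=v_{[i]}\cdot a_{[i]}(b)-p_i(b),\qquad r(b)=\sum_i p_i(b)-\beta(b).$$
We write $u_i(b)=u_i(b;b)$ and $\Phi(b)=a(b)\cdot b-\beta(b)=r(b)+\sum_i u_i(b)$.

The standard TFM model has $N=n$. Block sizes and conflicts between transactions are restrictions on the range of $a$. A bidder who owns several coordinates can have values for several items, block positions, or social alternatives.

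**Definition 2.2 (SCP).** If $b$ and $v$ agree outside the coordinates of a coalition $C$, its *gain* from $v$ to $b$ is
$$r(b)+\sum_{i\in C}u_i(b;v)-r(v)-\sum_{i\in C}u_i(v).$$
A mechanism is $c$-SCP if no gain with $|C|\le c$ is positive. It is SCP if it is $n$-SCP.

This is the passive-miner notion of [8]. Every attack we find is also available to an active miner, who may drop and fake bids.

**Definition 2.3 (Menu mechanism).** A menu mechanism is given by a nonempty menu $F\subseteq\{0,1\}^N$, costs $B:F\to\mathbb R$, and rebate functions $w_i$. It sets
$$a(b)\in\arg\max_{S\in F}\,(S\cdot b-B(S)),\qquad \beta(b)=B(a(b)),\qquad p_i(b)=b_{[i]}\cdot a_{[i]}(b)-w_i(b_{[i]}).$$

Examples include the first-price auction with a burned reserve and the fully burned posted price.

### 2.2 Priors and Random Collusions

A prior $\mu=\mu_1\times\dots\times\mu_N$ is *$L$-bounded* if each $\mu_k$ has a density on $[0,1]$ with values in $[1/L,L]$. It is *log-concave* if each of these densities is log-concave. Uniform, truncated exponential, and truncated normal distributions qualify.

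A *random $k$-pair* is a pair $(v,v')$ where $v\sim\mu$, and $v'$ is obtained by redrawing coordinate $k$ independently from $\mu_k$.

**Definition 2.4 (Random small collusion).** Choose a coordinate $k$ and a bidder $j$ uniformly and independently, and draw a random $k$-pair $(v,v')$. The true values are $v$ and the bids are $v'$. The miner colludes with the owner of $k$ and with $j$, who may be the same bidder.

**Definition 2.5 (Closeness).** Mechanisms $M$ and $M^*$ *$\delta$-agree* at $b$ if $a(b)=a^*(b)$ and
$$|\beta(b)-\beta^*(b)|+\sum_i|p_i(b)-p_i^*(b)|\le\delta.$$
They are *$\delta$-close* if they $\delta$-agree on a set of measure at least $1-\delta$. A mechanism is *$\delta$-far from SCP* if it is not $\delta$-close to any SCP mechanism.

**Lemma 2.6.** Every menu mechanism is SCP. If $M$ $\delta$-agrees with an SCP mechanism at both $v$ and $b$, then no coalition gains more than $2\delta$ from $v$ to $b$ in $M$.

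*Proof.* The colluders' utility after deviating is
$$\sum_{i\in C}v_{[i]}\cdot a_{[i]}(b)+\sum_{j\notin C}p_j(b)-\beta(b)=a(b)\cdot v-\beta(b)-\sum_{j\notin C}u_j(b).$$
The left side gives the second claim. In a menu mechanism, the right side equals $a(b)\cdot v-B(a(b))-\sum_{j\notin C}w_j(v_{[j]})$, which is maximized at $b=v$. ∎

Log-concavity enters only through the following standard consequence of [3, 13]. Its derivation is recalled in the appendix.

**Lemma 2.7 (Displacement interpolation).** Let $\mu$ be an $L$-bounded log-concave prior, and let $\mu(A)=\mu(D)>0$. There is a map $T$ carrying $\mu|_A$ to $\mu|_D$ such that, for every $t\in[0,1]$, the image of $\mu|_A$ under $b\mapsto(1-t)b+tT(b)$ is at most $\mu$.

## 3 A mechanism far from SCP is vulnerable to a random small collusion

Fix a deterministic mechanism, an $L$-bounded log-concave prior $\mu$, and $\delta\in(0,1)$. Put $P=100NL/\delta$. The lemmas in this section assume:

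> **(H)** The random small collusion gains more than $P^{-300}$ with probability at most $P^{-300}$.

Let $J$ be the power of two in $[P^9,2P^9)$, and set
$$\epsilon=P^{-56},\qquad \rho=\frac{\delta}{8NL},\qquad h=\frac{1-2\rho}{J},\qquad Q_0=[\rho,1-\rho)^N.$$
These choices give
$$\mu(Q_0)\ge1-\delta/4,\qquad P^{-9}/3\le h\le\min(\rho,1/J),\qquad \epsilon\le h^6/L^2<h/4.$$

**Definition 3.1 (Consistency).** Let $\ell_b(v)=\Phi(b)+a(b)\cdot(v-b)$. A pair $y,y'$ is *$\theta$-consistent* if $\ell_y(y')\le\Phi(y')+\theta$ and $\ell_{y'}(y)\le\Phi(y)+\theta$. Equivalently,
$$a(y)\cdot(y'-y)-\theta\ \le\ \Phi(y')-\Phi(y)\ \le\ a(y')\cdot(y'-y)+\theta.\tag{1}$$
A set is $\theta$-consistent if all its pairs are.

The quantity $\ell_b(v)-\Phi(v)$ is the grand coalition's gain from $v$ to $b$. Our goal is a consistent set of large measure.

**Lemma 3.2 (Surplus Ignores Other Bids).** Let $(v,v')$ be a random $k$-pair.

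1. If bidder $j$ does not own $k$, then $|u_j(v)-u_j(v')|\le3P^{-58}$ with probability at least $1-P^{-58}$.
2. The pair is $\epsilon$-consistent with probability at least $1-\epsilon$.

*Proof.* Let $i$ own $k$, and put $\epsilon_0=P^{-300}$. By (H), for any fixed choice of $k$ and $j$, the gain exceeds $\epsilon_0$ with probability at most $Nn\epsilon_0\le P^{-298}$.

Fix $j\ne i$. Call a pair $y,y'$ differing only in coordinate $k$ *quiet* if neither $C=\{i\}$ nor $C=\{i,j\}$ gains more than $\epsilon_0$ in either direction. Write $W_C=r+\sum_{i'\in C}u_{i'}$. A quiet pair satisfies, for both coalitions,
$$a_k(y)(y'_k-y_k)-\epsilon_0\le W_C(y')-W_C(y)\le a_k(y')(y'_k-y_k)+\epsilon_0.\tag{2}$$
Since $u_j=W_{\{i,j\}}-W_{\{i\}}$, it follows that
$$|u_j(y')-u_j(y)|\le|a_k(y')-a_k(y)|\,|y'_k-y_k|+2\epsilon_0.\tag{3}$$

Split $[0,1]$ into $K=\lceil P^{58}\rceil$ equal intervals. Draw one number from $\mu_k$ conditioned on each interval, and substitute it for $v_k$. Together with $v$ and $v'$, this gives $K+2$ points on a line. Each of their at most $K^2$ pairs has density at most $(LK)^2$ relative to a random $k$-pair. So all pairs are quiet, except with probability $4L^2K^4P^{-298}\le P^{-58}$.

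Suppose they are quiet. If $a_k(v)=a_k(v')$, apply (3) directly. Otherwise, between $v$ and $v'$ there are consecutive points $y,y'$ with $a_k(y)=a_k(v)$ and $a_k(y')=a_k(v')$. They are at most $2/K$ apart. Applying (3) along $v,y,y',v'$ gives the bound $2/K+6\epsilon_0\le3P^{-58}$. This proves part 1.

For part 2, use $\Phi=W_{\{i\}}+\sum_{j\ne i}u_j$. By (2) for $C=\{i\}$ and part 1, inequality (1) holds with tolerance $\epsilon_0+3nP^{-58}\le\epsilon$, except with probability $2P^{-298}+nP^{-58}\le\epsilon$. ∎

In the next two lemmas, both $j$ and $k$ denote coordinates. Given *anchors* $e_k^0\in[0,\rho]$ and $e_k^1\in[1-\rho,1]$, let $y[k,\sigma]$ be $y$ with coordinate $k$ replaced by $e_k^\sigma$. Define
$$V_k^\sigma(y)=\Phi(y[k,\sigma])+\sigma(y_k-e_k^1),\qquad m_k(y)=V_k^1(y)-V_k^0(y).$$
We call $m_k(y)$ the *margin*. It equals $y_k$ minus a quantity that does not depend on $y_k$.

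**Lemma 3.3 (Two Anchors Determine a Decision).** Suppose $y_k\in[\rho,1-\rho]$, and $y$ is $\epsilon$-consistent with both $y[k,0]$ and $y[k,1]$. Then
$$V_k^0(y),\,V_k^1(y)\le\Phi(y)+\epsilon,\qquad V_k^{a_k(y)}(y)\ge\Phi(y)-\epsilon.$$
In particular, if $|m_k(y)|>2\epsilon$, then $a_k(y)$ is the $\sigma$ with the larger $V_k^\sigma(y)$.

*Proof.* Since $e_k^0\le y_k\le e_k^1$, we have $V_k^\sigma(y)\le\ell_{y[k,\sigma]}(y)\le\Phi(y)+\epsilon$. The lower bound is the inequality $\ell_y(y[k,\sigma])\le\Phi(y[k,\sigma])+\epsilon$ for $\sigma=a_k(y)$. ∎

The important feature of the next lemma is that its error is quadratic in $h$.

**Lemma 3.4 (Consistency at Short Distances).** Put $\gamma=7000N^7L^2h^2$ and $\theta_0=4N\epsilon$. There is a set $\Omega\subseteq Q_0$ with $\mu(Q_0\setminus\Omega)\le\gamma$ in which every pair at $\ell_\infty$-distance at most $h$ is $\theta_0$-consistent.

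*Proof.* Let $\eta=(N+1)h$. For $s=0,\dots,N$, partition $Q_0$ into half-open cells by cutting each axis at $\rho+sh+\eta\mathbb Z$. All cell sides lie in $[h,\eta]$. For two points within distance $h$, each coordinate separates them in at most one of these $N+1$ partitions. They therefore share a cell in some partition.

Fix one partition. We will find a $\theta_0$-consistent subset of each cell, omitting total measure at most $3270N^6L^2h^2$. Intersecting over all partitions then gives $\Omega$.

Say that $y$ *fits* a family of affine functions if

- every member $g$ satisfies $g(y)\le\Phi(y)+2N\epsilon$, and
- some member $g$ with gradient $a(y)$ satisfies $g(y)\ge\Phi(y)-2N\epsilon$.

If $y$ and $y'$ fit the same family, and $g$ is the member just described for $y$, then $\ell_y(y')\le g(y')+2N\epsilon\le\Phi(y')+\theta_0$. So it suffices to find, for each cell, a family that most of its points fit.

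*Step 1: a random sample.* Draw $z$ from $\mu$ conditioned on $Q_0$, and then draw $z'$ from $\mu$ conditioned on the cell of $z$. Independently, draw each anchor from $\mu_k$ conditioned on its interval. Let $z^t$ take its first $t$ coordinates from $z'$ and the others from $z$. The *sample* consists of all points obtained from some $z^t$ by replacing at most two coordinates with anchors.

We exclude three events.

**(E1)** Two sample points that differ in one coordinate are not $\epsilon$-consistent.

There are at most $18N^3$ sample points and $27N^4$ such pairs. Relative to a random $k$-pair, each pair has density at most $2(L/h)^4$. Indeed, conditioning on $Q_0$ costs at most $2$, shared anchors cost at most $(L/\rho)^2$, and the differing coordinate costs at most $(L/h)^2$. By Lemma 3.2, (E1) has probability at most $54N^4(L/h)^4\epsilon\le54N^4L^2h^2$.

**(E2)** For some $j\ne k$ and $\sigma$, both $|m_k(z)|\le5N\eta$ and $|m_j(z[k,\sigma])|\le5N\eta$.

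The coordinates of $z$ are independent, with densities at most $2L$. Given the anchors and the other coordinates, the first condition confines $z_k$ to an interval of length $10N\eta\le20N^2h$. The second condition does not involve $z_k$, and confines $z_j$ in the same way. Integrating over $z_k$ and then over $z_j$, we find that (E2) has probability at most $2N^2(40N^2Lh)^2=3200N^6L^2h^2$.

**(E3)** For some $k$, $|m_k(z')|\le4\epsilon$.

This has probability at most $16NL\epsilon\le16Nh^2$.

The three probabilities sum to at most $3270N^6L^2h^2$. In Steps 2–4, assume that none of these events occurs.

*Step 2: large margins persist.* Let $y^t=z^t$ for all $t$, or let $y^t=z^t[k,\sigma]$ for all $t$, with $k,\sigma$ fixed. Call the coordinates that were not replaced *free*. Suppose $|m_j(y^0)|>5N\eta$ for every free $j$.

By (1), one step from $t$ to $t+1$ changes such a margin by at most $2(\eta+\epsilon)\le4\eta$. Each margin therefore keeps its sign and stays above $N\eta$ in absolute value. By Lemma 3.3, $a_j(y^t)=a_j(y^0)$ for all $t$ and all free $j$. Summing (1) over the steps gives
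$$\Big|\Phi(y^N)-\Phi(y^0)-\sum_{j\text{ free}}a_j(y^0)(z'_j-z_j)\Big|\le N\epsilon.\tag{4}$$

*Step 3: the family.* If $|m_k(z)|>5N\eta$ for all $k$, take the family $\{\ell_z\}$. By Step 2, $z'$ fits it.

Otherwise, let $k$ be the first coordinate with $|m_k(z)|\le5N\eta$, and take the two functions
$$g^\sigma(y)=\Phi(z[k,\sigma])+\sigma(y_k-e_k^1)+\sum_{j\ne k}a_j(z[k,\sigma])(y_j-z_j),\qquad\sigma\in\{0,1\}.$$
Since (E2) does not occur, Step 2 applies to both sequences $z^t[k,\sigma]$. By (4), $|g^\sigma(z')-V_k^\sigma(z')|\le N\epsilon$. Put $\alpha=a_k(z')$. Lemma 3.3 gives $g^\sigma(z')\le\Phi(z')+2N\epsilon$ for both $\sigma$, and $g^\alpha(z')\ge\Phi(z')-2N\epsilon$. It remains to check that $g^\alpha$ has gradient $a(z')$.

*Step 4: the gradient.* Coordinate $k$ is correct by definition. Suppose that for some $j\ne k$, the value $\tau=a_j(z')$ differs from $a_j(z[k,\alpha])$, which equals $a_j(z'[k,\alpha])$ by Step 2. Define
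$$U^\sigma=V_j^\tau(z'[k,\sigma])+\sigma(z'_k-e_k^1)=V_k^\sigma(z'[j,\tau])+\tau(z'_j-e_j^1).$$
Apply Lemma 3.3 at $z'$ in coordinate $j$, and then at $z'[j,\tau]$ in coordinate $k$. This gives $\max(U^0,U^1)\ge\Phi(z')-2\epsilon$.

At $z'[k,\alpha]$, however, the option $\tau$ loses by a margin greater than $N\eta>4\epsilon$. Hence
$$U^\alpha<V_k^\alpha(z')+\epsilon-N\eta<\Phi(z')-2\epsilon.$$
Since (E3) does not occur, we also have
$$U^{1-\alpha}\le V_k^{1-\alpha}(z')+\epsilon<V_k^\alpha(z')-3\epsilon\le\Phi(z')-2\epsilon.$$
This is a contradiction, so $z'$ fits the family.

*Step 5: averaging.* The family is defined from $z$ and the anchors alone. Given the cell, these are independent of $z'$. In each cell, fix a choice for which the probability that $z'$ does not fit is at most its average. The points that do not fit their cell's family then have total measure at most $3270N^6L^2h^2$. ∎

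**Lemma 3.5 (Chains).** If all the points $y^t=b+\frac tJ(v-b)$, for $t=0,\dots,J$, lie in $\Omega$, then $\ell_b(v)\le\Phi(v)+J^2\theta_0$.

*Proof.* The step $d=(v-b)/J$ has $\|d\|_\infty\le h$. By (1), $a(y^{t+1})\cdot d\ge a(y^t)\cdot d-2\theta_0$. Hence $\Phi(y^{t+1})-\Phi(y^t)\ge a(b)\cdot d-(2t+1)\theta_0$. Sum over $t=0,\dots,J-1$. ∎

**Lemma 3.6 (A Consistent Set Defines a Menu).** Let $G$ be a nonempty $\theta$-consistent subset of a box $Q\subseteq[0,1]^N$ whose sides are at least $s$. For $S\in a(G)$, let
$$g_S=\sup\{\ell_b: b\in G,\ a(b)=S\}.$$
Then $g_S$ is affine with gradient $S$, and $\ell_b\le g_{a(b)}\le\ell_b+\theta$ for every $b\in G$. Moreover, $a(b)$ is the unique maximizer of $g_S(b)$ for all $b\in G$ outside a set of measure at most $2NL^2\theta\,\mu(Q)/s$.

*Proof.* For every $b\in G$ and $S\in a(G)$, consistency gives $g_S(b)\le\Phi(b)+\theta$, while $g_{a(b)}(b)\ge\Phi(b)$. This proves the first claim. It also shows that $a(b)$ is within $\theta$ of optimal.

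If $a(b)$ is not the unique maximizer, some maximizer differs from it in a coordinate $k$. Then
$$\Big|\max_{S:S_k=1}g_S(b)-\max_{S:S_k=0}g_S(b)\Big|\le\theta.$$
Given the other coordinates, this confines $b_k$ to an interval of length $2\theta$. Conditioned on $Q$, the density of $b_k$ is at most $L^2/s$. A union bound over $k$ finishes the proof. ∎

**Lemma 3.7 (Merging).** Put $\theta_1=2J^2\theta_0$. Let $Q\subseteq Q_0$ be a box with sides at least $h$, and let $G_1,G_2\subseteq Q\cap\Omega$ each be $\theta$-consistent. Then $G_1\cup G_2$ becomes $(\theta+\theta_1)$-consistent after deleting a set of measure at most
$$4J\,\mu(Q\setminus\Omega)+4NL^2\theta\,\mu(Q)/h.$$

*Proof.* We may assume both sets are nonempty. By symmetry, it suffices to delete half this measure so that $\ell_b(v)\le\Phi(v)+\theta+\theta_1$ for all remaining $b\in G_1$ and $v\in G_2$.

Apply Lemma 3.6 to $G_1$. Let $Z_S$ be the set of $b\in G_1$ for which $a(b)=S$ and $S$ is the unique maximizer. Let $F=\{S:\mu(Z_S)>0\}$. Delete the points of $G_1$ outside $\bigcup_{S\in F}Z_S$, at a cost of at most $2NL^2\theta\mu(Q)/h$. If $F$ is empty, we are done.

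*Step 1: clear a market.* For prices $\lambda\in[0,\infty)^F$, put
$$s_\lambda(v)=\max_{S\in F}\big(g_S(v)-\lambda_S\big)-\Phi(v)-\theta-\theta_1.$$
Choose $\lambda$ to minimize
$$\sum_{S\in F}\lambda_S\,\mu(Z_S)+\int_{G_2}\max(0,s_\lambda(v))\,d\mu(v).$$
The integral is finite because consistency bounds $\Phi$ on $G_2$. The objective is continuous and tends to infinity with $\lambda$, so a minimizer exists.

Let $D_S^{>}$ be the set of $v\in G_2$ at which $S$ attains the maximum and $s_\lambda(v)>0$. Define $D_S^{\ge}$ in the same way with $s_\lambda(v)\ge0$. Distinct $g_S$ have distinct gradients, so ties between outcomes have measure zero. The one-sided derivatives in $\lambda_S$ therefore give
$$\mu(D_S^{>})\le\mu(Z_S),\qquad\text{and}\qquad \mu(Z_S)\le\mu(D_S^{\ge})\ \text{ if }\lambda_S>0.$$
As $\mu$ has no atoms, we can choose $D_S^{>}\subseteq D_S\subseteq D_S^{\ge}$ with $\mu(D_S)\le\mu(Z_S)$, and with equality whenever $\lambda_S>0$.

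Put $\kappa=\sum_S\mu(D_S)$. Delete every $D_S$, and every $Z_S$ with $\lambda_S>0$. This costs at most $2\kappa$. For remaining points $b\in Z_S$ and $v\in G_2$, we have $\lambda_S=0$ and $s_\lambda(v)\le0$. Thus
$$\ell_b(v)\le g_S(v)\le\Phi(v)+\theta+\theta_1.$$
It remains to prove that $\kappa\le J\mu(Q\setminus\Omega)$.

*Step 2: transport without congestion.* For each $S$ with $\mu(D_S)>0$, choose $A_S\subseteq Z_S$ of the same measure. Let $T_S:A_S\to D_S$ be the map from Lemma 2.7. Let $\pi_{S,t}$ be the image of $\mu|_{A_S}$ under $b\mapsto(1-t)b+tT_S(b)$. Then $\pi_{S,t}\le\mu|_Q$.

At $b\in A_S$, the outcome $S$ maximizes $g_{S'}$ over $S'\in F$. At $T_S(b)$, it maximizes $g_{S'}-\lambda_{S'}$. Since these functions are affine, $\pi_{S,t}$ is concentrated on the set where $S$ maximizes $g_{S'}-t\lambda_{S'}$. For different $S$, these sets overlap only in measure zero. Hence
$$\sum_S\pi_{S,t}\le\mu|_Q\qquad\text{for every }t\in[0,1].\tag{5}$$

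*Step 3: every route meets the exceptional set.* For $b\in Z_S$ and $v\in D_S$, we have
$$\ell_b(v)\ge g_S(v)-\theta\ge\Phi(v)+\theta_1>\Phi(v)+J^2\theta_0.$$
By Lemma 3.5, some interior point of the chain from $b$ to $v$ lies outside $\Omega$. Using (5),
$$\kappa\le\sum_{t=1}^{J-1}\sum_S\pi_{S,t/J}(Q\setminus\Omega)\le J\,\mu(Q\setminus\Omega).\qquad∎$$

The loss in Lemma 3.7 does not depend on how much earlier merges deleted. This is why the losses only add up.

**Lemma 3.8 (Global Consistency).** There is a $P^{-35}$-consistent set $G$ with $\mu(G)\ge1-\delta/3$.

*Proof.* Bisect $Q_0$ repeatedly, one coordinate at a time, until all sides equal $h$. This takes $R=N\log_2J$ levels, and $\log_2J\le P$. The points of $\Omega$ in each final box form a $\theta_0$-consistent set. Merge sibling boxes from the bottom up, using Lemma 3.7.

The final tolerance is $\Theta=\theta_0(1+2RJ^2)\le P^{21}\epsilon=P^{-35}$. The boxes at each level partition $Q_0$, so
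$$\mu(Q_0\setminus G)\le\gamma+R\Big(4J\gamma+\frac{4NL^2\Theta}{h}\Big)\le\frac{35000N^8L^2}{P^8}+P^{-22}\le\frac{\delta}{50}.$$
The complement of $Q_0$ contributes at most $\delta/4$. ∎

**Theorem 3.9 (One Random Mover, One Random Beneficiary).** Let $M$ be a deterministic mechanism, let $\mu$ be an $L$-bounded log-concave product prior on $[0,1]^N$, and let $\delta\in(0,1)$. Put $\varepsilon=(\delta/(100NL))^{300}$. At least one of the following holds.

1. The random small collusion gains more than $\varepsilon$ with probability more than $\varepsilon$.
2. $M$ is $\delta$-close to a menu mechanism whose menu lies in the range of $M$'s confirmation rule.

In particular, the first alternative holds whenever $M$ is $\delta$-far from SCP.

*Proof.* Suppose the first alternative fails, which is assumption (H). Take $G$ from Lemma 3.8, and apply Lemma 3.6 with $Q=[0,1]^N$. Define a menu by $F=a(G)$ and $g_S(b)=S\cdot b-B(S)$.

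For $b\in G$, we have $|\beta(b)-B(a(b))|\le P^{-35}$. Outside a further set of measure $2NL^2P^{-35}\le\delta/100$, the menu's unique choice at $b\in G$ is $a(b)$.

To define the rebates, fix a bidder $j$. Starting from $v\sim\mu$, redraw the coordinates that $j$ does not own, one at a time. Each step is a random $k$-pair. By Lemma 3.2, $u_j$ changes in total by at most $3NP^{-58}$, except with probability $NP^{-58}$. By averaging, the same bound holds for some fixed choice $y$ of the redrawn coordinates. Set $w_j(b_{[j]})=u_j(b_{[j]},y)$.

Over all bidders, this excludes measure at most $nNP^{-58}\le\delta/100$. On the remaining set the outcomes agree, and the total error in burn and payments is at most $P^{-35}+3nNP^{-58}\le\delta$. ∎

The theorem has a converse. If $M$ is $\delta$-close to an SCP mechanism, Lemma 2.6 shows that the random small collusion gains more than $2\delta$ with probability at most $2\delta$. The distance from SCP and the success of this attack are therefore polynomially related.

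The menu mechanism obeys every restriction on feasible outcomes that $M$ obeys. It is individually rational if $M$ is, since then $w_j\ge0$. Nonnegative payments and burn-balance are inherited only up to $\delta$, and only where the two mechanisms $\delta$-agree.

## 4 Corollaries of the Main Characterization

Throughout this section, $M$ is deterministic and $\mu$ is $L$-bounded and log-concave. We first turn a large collusion into a small one under the same distribution of true values.

**Corollary 4.1.** Suppose a coalition of any size has a strategy that gains at least $\alpha>0$ with probability at least $\alpha$ when $v\sim\mu$. Suppose also that the resulting bid profile has law at most $K\mu$. Then the random small collusion gains more than $\varepsilon$ with probability more than
$$\varepsilon=\Big(\frac{\alpha}{100NL(K+2)}\Big)^{300}.$$

*Proof.* Put $\delta=\alpha/(K+2)$, and note that $K\ge1$. If $M$ were $\delta$-close to a menu mechanism, the two would $\delta$-agree at both the values and the bids, except with probability $(K+1)\delta<\alpha$. Whenever they do, the gain is at most $2\delta<\alpha$ by Lemma 2.6. This is a contradiction, so the first alternative of Theorem 3.9 holds. ∎

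Some condition on the bids is necessary. A mechanism could waive its burn at one secret bid vector, which the grand coalition can use but a random deviation never finds.

For standard TFMs, the menu takes a familiar form. The next corollary is a robust counterpart of the characterizations in [8, 10], for any block size.

**Corollary 4.2.** Suppose $N=n$, the values are identically distributed, and $M$ is anonymous on profiles with distinct bids. Then in Theorem 3.9 the menu and its costs can be taken to depend only on the number of confirmed transactions, and all bidders can be given the same rebate function. In particular, the menu mechanism confirms a set of highest bids.

*Proof.* Replace $G$ by the set $G'$ of profiles with distinct bids that more than half of all permutations send into $G$. By Markov's inequality, $\mu(G')\ge1-2\delta/3$. For any two points of $G'$, one permutation sends both into $G$. By anonymity, $G'$ is therefore $P^{-35}$-consistent.

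The set $G'$ is invariant under permutations, so its menu and costs are too. Anonymity also allows $w_1$ to serve every bidder. The remaining losses in the proof of Theorem 3.9 total at most $\delta/50$. ∎

Letting the error vanish gives a characterization that also covers asymmetric and multi-dimensional settings.

**Corollary 4.3.** Every deterministic 2-SCP mechanism on $[0,1]^N$ equals a menu mechanism almost everywhere.

*Proof.* Use the uniform prior, and let $M_m$ be a menu mechanism that is $2^{-m}$-close to $M$. By Borel–Cantelli, there is a set $G$ of full measure at each point of which $M$ and $M_m$ $2^{-m}$-agree for all large $m$.

By Lemma 2.6, $G$ is $0$-consistent. Lemma 3.6 then gives a menu that reproduces the outcomes and burns almost everywhere. On $G$, $u_j(b)$ is the limit of the rebates of $M_m$, so it depends only on $b_{[j]}$. ∎

## 5 Discussion

One attempt at the random small collusion takes two evaluations of the mechanism. Under the assumptions of Theorem 3.9, computational hardness therefore cannot hide all profitable collusions in a mechanism that is far from SCP. This is compatible with the coNP-completeness result of [8], since an exact decision must also detect vulnerabilities confined to very few profiles.

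The second bidder is needed. The fully burned second-price auction is 1-SCP with a passive miner [8], but its winner benefits whenever the runner-up lowers their bid and thereby lowers the price.

Determinism is needed as well. For a randomized mechanism, read $a$, $p$ and $\beta$ as expectations.

**Proposition 5.1.** For every $c\ge1$, there is an anonymous, individually rational, burn-balanced randomized TFM, with block size one and bids in $[0,1]$, that is $c$-SCP even with an active miner but is not $(c+1)$-SCP. With $c+1$ bidders and uniform values, it is $\delta$-far from SCP for some $\delta>0$.

Log-concavity was used only in the merging step, but it cannot be removed either.

**Proposition 5.2.** There is a constant $c_0>0$ such that, for all large $n$ divisible by $4$, some deterministic pay-as-bid TFM and some i.i.d. $n^3$-bounded prior satisfy the following, with a passive miner.

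1. With probability at least $1-e^{-c_0\sqrt n}$, no coalition with at most $c_0\sqrt n$ bidders has any profitable deviation.
2. The mechanism is $(c_0/n)$-far from SCP.

Both propositions are proved in the appendix.

### 5.1 Open questions

- *The right exponent.* Our polynomial is too weak to give numerical guidance for a deployed system. What is the true dependence on $N$ and $\delta$?
- *Anonymous mechanisms under general priors.* The mechanism in Proposition 5.2 is not anonymous. Can anonymity replace log-concavity when values are i.i.d.?
- *Active miners.* Do random omissions and fake bids, together with the random small collusion, detect distance from the mechanisms that are SCP against an active miner?

## A Missing Proofs

### Proof of Lemma 2.7

Let $f$ be the density of $\mu$. By Brenier's theorem [3], the gradient $T$ of some convex function carries $\mu|_A$ to $\mu|_D$. Put $T_t=(1-t)\mathrm{id}+tT$. McCann [13] shows that the image of $\mu|_A$ under $T_t$ has a density $f_t$, and that for almost every $b\in A$,
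$$f(b)=f_t(T_t(b))\det\big((1-t)I+t\nabla T(b)\big),$$
where the almost-everywhere derivative $\nabla T(b)$ is symmetric and positive semidefinite.

Taking $t=1$ gives $\det\nabla T(b)=f(b)/f(T(b))$. The AM–GM inequality, applied to each eigenvalue, gives $\det((1-t)I+t\nabla T)\ge(\det\nabla T)^t$. Therefore
$$f_t(T_t(b))\le f(b)^{1-t}f(T(b))^t\le f(T_t(b)),$$
where the last inequality is log-concavity. Hence $f_t\le f$ almost everywhere. ∎

### Proof of Proposition 5.1

Let $m=c+1$. For $y\in\mathbb R^m$, put
$$H(y)=c\sum_i y_i^2-\Big(\sum_i y_i\Big)^2,\qquad q(y)=\frac1{2m}\sum_i y_i+\kappa H(y)-\frac{2m-1}{4m}.$$
By Cauchy–Schwarz, $H\ge0$ on vectors with at most $c$ nonzero entries. On the other hand, $H(\mathbf 1)=-m$. The tangent plane to $q$ at $y$ is $t_y(v)=q(v)-\kappa H(v-y)$.

Choose $\kappa>0$ so small that, for all $y,v\in[0,1]^m$:

- the entries of $\nabla q(y)$ are positive and sum to less than one;
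- $y\cdot\nabla q(y)-q(y)>0$ and $q(\mathbf 1)>0$;
- $t_y(v)<0$ whenever $v$ has a zero entry.

This is possible by compactness, since all these strict inequalities hold at $\kappa=0$.

The mechanism selects $m$ bids $y$ that maximize $q(y)$, breaking ties uniformly. If there are fewer than $m$ bids, or if $q(y)\le0$, it confirms nothing. Otherwise it confirms selected bidder $i$ with probability $\partial_iq(y)$, and the winner pays their bid. It burns a fraction of the payment so that the expected burn is $y\cdot\nabla q(y)-q(y)$. This amount lies between zero and the expected payment.

Under honest behavior all bidders have utility zero. Every coalition thus receives the larger of zero and the best value of $q$ on $m$ true values. A deviation yields either zero or $t_y(v)$, where $y$ is the vector of selected bids and $v$ lists their true values, with zero for fake bids.

If a fake bid is selected, then $t_y(v)<0$. Otherwise, with at most $c$ colluding bidders, $v-y$ has at most $c$ nonzero entries, so $t_y(v)\le q(v)$. The mechanism is therefore $c$-SCP.

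Now take exactly $m$ bidders, with values $\mathbf 1$ and bids $(1-s)\mathbf 1$ for a small $s>0$. The grand coalition gains $\kappa ms^2>0$. By continuity, its gain stays bounded away from zero on neighborhoods of these two profiles. For small enough $\delta$, any set of measure $1-\delta$ meets both neighborhoods, so Lemma 2.6 shows that the mechanism is $\delta$-far from SCP. ∎

### Proof of Proposition 5.2

*The prior.* Write $n=4k$ and $w=n^{-3}$. With probability $w$, a value is uniform on $[0,1]$. Otherwise it is uniform on $[0,w]\cup[1-w,1]$. This prior is $n^3$-bounded. Call a value *low* if it is at most $w$, *high* if it is at least $1-w$, and *middle* otherwise.

*The mechanism.* Split the bidders into a left and a right side, each of size $2k$. Put $\Delta=\lfloor\sqrt k\rfloor$ and $H=\binom{k+\Delta}{k}\ge k^{\Delta/2}$. Form a random family $\mathcal F$ by including each set with $k$ bidders on each side independently, with probability $1/(4H)$.

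The *small menu* contains the empty set at cost $0$, and every set with $k+1$ bidders on each side at cost $2k+3/2$. The *large menu* also contains the sets in $\mathcal F$, at cost $2k-1/4$.

The mechanism uses the large menu exactly when more right bids than left bids exceed $3/4$. It confirms a set in the applicable menu that maximizes total bid minus cost. Winners pay their bids, and the cost is burned. Thus any coalition that obtains outcome $S$ has utility $\sum_{i\in S}v_i-\mathrm{cost}(S)$.

*Small coalitions.* Let $s=\lfloor\Delta/20\rfloor$, and suppose a coalition with at most $s$ bidders gains at $v$. Then $v$ uses the small menu and the deviation uses the large one. So the numbers of values above $3/4$ on the two sides differ by at most $s$.

Moreover, some $S\in\mathcal F$ beats every option in the small menu at $v$. Since it beats the empty set, all its values exceed $3/4$. Also, one side has at most $k$ high values. Otherwise the small menu would offer at least $1/2-nw$, whereas $S$ offers at most $1/4$.

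If $v$ has at most $s$ middle values, each side therefore has at most $k+2s$ values above $3/4$. This leaves at most $n^{4s}$ candidates for $S$. Averaged over $\mathcal F$, the probability that some small coalition can gain is at most
$$(nw)^s+\frac{n^{4s}}{4H}=e^{-\Omega(\sqrt n)}.\tag{6}$$

*Distance from SCP.* For $S\in\mathcal F$, let $A_S$ be the set of profiles such that:

- there are no middle values;
- the high bidders are those in $S$, together with $\Delta$ additional left bidders;
- $S$ is the only member of $\mathcal F$ consisting entirely of high bidders.

Define $B_S$ in the same way, with the additional bidders on the right. All these sets are disjoint. The mechanism confirms nothing on $A_S$ and confirms $S$ on $B_S$. So the grand coalition gains at least $1/4-nw$ from any point of $A_S$ to any point of $B_S$.

Suppose the mechanism is $\delta$-close to an SCP mechanism, with $\delta<1/10$. By Lemma 2.6, for each $S$, one of $A_S$ and $B_S$ lies entirely outside the set where they $\delta$-agree. Thus
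$$\delta\ge X:=\sum_{S\in\mathcal F}\min(\mu(A_S),\mu(B_S)).$$

Let $\pi$ be the probability of having no middle values, $k+\Delta$ high values on the left, and $k$ on the right. The central binomial estimates give $\pi=\Omega(1/n)$. Without the uniqueness condition, all sets $A_S$ and $B_S$ would have a common measure $\alpha$, where $\binom{2k}{k}^2\alpha=H\pi$.

Given $S\in\mathcal F$, the uniqueness condition removes at most $\alpha/4$ from each of $A_S$ and $B_S$ in expectation. Hence
$$\mathbb E X\ge\binom{2k}{k}^2\cdot\frac1{4H}\cdot\frac\alpha2=\frac\pi8.$$
Since $X\le1$, we have $X\ge\pi/16$ with probability at least $\pi/16=\Omega(1/n)$.

By Markov's inequality, the probability that a small coalition can gain exceeds $n^2$ times the bound (6) for a random $\mathcal F$ with probability at most $1/n^2$. For large $n$, some $\mathcal F$ therefore satisfies both claims. ∎
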